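\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}

\title{On closed-form maximum likelihood estimates in relational models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relational models are log-linear models with an arbitrary 0-1 design matrix, and they need not contain the overall effect. It is proved that a relational model whose design matrix has distinct columns has a closed-form, that is, rational, MLE if and only if it is the model induced by several independent variables on a partition of their sample space into cylinder sets. The MLE is then a product of relative frequencies. This extends the decomposability criterion from graphical models to all such designs, including the curved ones, among which there are closed forms that no staged tree produces. Models with offsets and models for intensities are also treated.
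\end{abstract}

\section{Introduction}

In a general log-linear model, the probabilities or intensities $\delta$ attached to the cells of a table $\I$ are required to satisfy
\begin{equation*}
\log \delta = \A'\beta
\end{equation*}
for a fixed matrix $\A$ of non-negative integers. When $\A$ has only 0-1 entries, each parameter is the effect of a subset of cells, and one obtains the relational models of \citet{KRD}. This class contains the hierarchical models, with or without structural zeros, and the models of quasi-independence and quasi-symmetry.

A model has the overall effect if the vector of $1$'s lies in the row space of $\A$. Without it, a model for probabilities is a curved exponential family, and the maximum likelihood estimate (MLE) reproduces the sufficient statistics only up to an adjustment factor. Iterative scaling for this situation was developed by \citet{KR15} and \citet{KK}. The latter authors also discuss two models without the overall effect for which no iteration is needed, and they point out that it is not easy to tell whether a given model has an explicit solution. Throughout this paper, an MLE is said to have a closed form if it is a rational function of the data.

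The question has been answered for some classes of models with the overall effect. A graphical model has a closed-form MLE exactly when it is decomposable \citep{Haberman,GMS}, and a two-way quasi-independence model has one exactly when its bipartite graph is doubly chordal \citep{CS}. Sufficient conditions for wider classes, related to staged trees, were found by \citet{CLR} and \citet{DDPS}; see \citet{D26} for recent results in dimension three. For arbitrary discrete models, \citet{Huh} and \citet{DMS}, building on \citet{Kapranov}, showed that a rational MLE is always a product of powers of linear forms. Their theorem gives the shape of the formula, but it does not say which design matrices admit one. No criterion appears to be available for relational models without the overall effect.

Such a criterion is proved here. For a 0-1 design matrix with distinct columns, whether or not the overall effect is present, a closed form has only one possible source: there are independent variables with unrestricted distributions, and every cell is the event that some of them take prescribed values. In the presence of the overall effect, the variables can be read one after another, as in a decomposable model. In its absence, this may be impossible.

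Section \ref{sec:back} introduces the notation and the class of cylinder models. Section \ref{sec:main} contains the characterization and its proof. The proof first shows that all linear forms in the MLE are sums of counts over subsets of cells, and then assembles these subsets into variables. The section ends with the consequences for affine models and for intensities, and with examples. Two technical arguments are placed in the Appendix.

\section{Background and notation}\label{sec:back}

Let $\I=\{1,\dots,I\}$, and let $\A$ be a $J\times I$ matrix of non-negative integers, of rank $J$, with non-zero columns $a_1,\dots,a_I$. For a vector of offsets $\xi\in\R^I$, put
\begin{equation*}
\G(\A,\xi)=\Big\{p\in\R^I_{>0}:\ \log p=\A'\beta+\xi \mbox{ for some } \beta\in\R^J,\ \ \sum_i p_i=1\Big\},
\end{equation*}
and write $\G(\A)=\G(\A,0)$. Equivalently, for each integer vector $d\in Ker(\A)$, the generalized odds ratio $\prod_i p_i^{d_i}$ is fixed at $e^{d'\xi}$. A vector $b\in\R^J$ will also be regarded as the linear form $b(u)=b'u$. Every line parallel to $(1,\dots,1)'$ contains exactly one $\beta$ for which $\sum_i e^{\beta(a_i)+\xi_i}=1$, so the model is homeomorphic to $\R^{J-1}$.

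Let $C$ be the cone generated by the columns, and $C^\circ$ its interior. Let $y$ be a multinomial sample of size $N$ with $u=\A y/N\in C^\circ$. Maximizing the likelihood amounts to maximizing $\beta(u)$ over the strictly convex set $\{\beta:\sum_i e^{\beta(a_i)+\xi_i}\le 1\}$. The maximum is attained at one point, and the MLE $\hat p=\hat p(u)$ is the only distribution in the model such that
\begin{equation}\label{eq:mle}
\A\hat p=\gamma u \quad\mbox{for some }\gamma>0
\end{equation}
\citep[cf.][]{KRD,KK}. Here $\gamma$ is the adjustment factor. Thus $\hat p$ is defined on $C^\circ$, is constant on rays, and takes different values on different rays. It is a rational function of $y$ if and only if it is a rational function of $u$.

Standard facts on the faces of $C$ will be used freely \citep{Ziegler}. Faces of dimension $J-1$ and $J-2$ are called facets and ridges, and a column is called \emph{extreme} if it spans a face. For a non-zero face $F$, possibly $C$ itself, let $\I_F=\{i:a_i\in F\}$. The \emph{facial submodel} of $F$ is the model on $\I_F$ with the same columns and offsets, redundant rows being deleted. It may consist of one cell with probability $1$. If $\A$ is a 0-1 matrix with distinct columns, so are the matrices of its facial submodels.

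Now let $X_1,\dots,X_n$ be variables, where $X_l$ has $K_l\ge2$ values. A cylinder set in their sample space is obtained by fixing the values of some of the variables. A \emph{cylinder partition} is a partition of the sample space into cylinder sets $Z_i$, $i\in\I$, in which every variable is fixed by at least one $Z_i$. Let $S_{lk}$ be the set of cells $i$ for which $Z_i$ fixes $X_l=k$, let $S_l=\bigcup_k S_{lk}$, and let $\B$ be the matrix whose rows are the indicators of the $S_{lk}$. If the variables are independent and $P(X_l=k)=\theta_{lk}>0$, the probability of $Z_i$ is
\begin{equation}\label{eq:cyl}
p_i=\prod_{(l,k):\,i\in S_{lk}}\theta_{lk}.
\end{equation}
The set of all distributions (\ref{eq:cyl}) will be called a \emph{cylinder model}. Such partitions are known in complexity theory as subcube partitions \citep{FKW}, and the models belong to the monomial models of \citet{LR}.

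Write $y(S)=\sum_{i\in S}y_i$, and similarly $p(S)$. The likelihood under (\ref{eq:cyl}) is proportional to $\prod\theta_{lk}^{y(S_{lk})}$, so the MLE is
\begin{equation}\label{eq:cylmle}
\hat p_i=\prod_{(l,k):\,i\in S_{lk}}\frac{y(S_{lk})}{y(S_l)}.
\end{equation}
The union of the cylinder sets that leave $X_l$ free is independent of $X_l$, and so is its complement. Hence
\begin{equation}\label{eq:ident}
p(S_{lk})=\theta_{lk}\,p(S_l).
\end{equation}

\begin{example}\label{ex:five}
The relational model with
\[
\A=\begin{pmatrix}1&0&0&1&0\\0&1&0&1&0\\0&0&1&1&0\\1&0&0&0&1\end{pmatrix}
\]
is given by $p_1p_2p_3=p_4p_5$ and has no overall effect. The sample space of three binary variables is partitioned by the five cylinder sets
\[
01{*},\qquad {*}01,\qquad 1{*}0,\qquad 000,\qquad 111,
\]
whose probabilities satisfy the same equation. Theorem \ref{th:main} will show that the two models coincide. With $\theta_l=P(X_l=1)$, the estimates are
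\[
\hat\theta_1=\frac{y_3+y_5}{N-y_2},\qquad \hat\theta_2=\frac{y_1+y_5}{N-y_3},\qquad \hat\theta_3=\frac{y_2+y_5}{N-y_1}.
\]
For $y=(1,2,3,4,5)'$, one finds $\hat p=(10,13,16,5,8)'/52$ and $\gamma=45/52$.

This is not a staged tree model. In a staged tree, the MLE is a product of ratios of the number of uses of an edge label to the number of visits to its stage \citep[Proposition 11]{DMS}. The denominator for the root stage involves every $y_i$. It cannot cancel, because each label is avoided by some path. The estimates above have no such denominator. \qed
\end{example}

\section{Relational models with a closed-form MLE}\label{sec:main}

\begin{theorem}\label{th:main}
Let $\A$ be a 0-1 matrix of rank $J$ with $I\ge2$ distinct non-zero columns. The following are equivalent.
\begin{enumerate}
\item[(a)] The MLE under $\G(\A)$ has a closed form.
\item[(b)] There is a cylinder partition, indexed by $\I$, such that $\B$ has the same row space as $\A$ and $\sum_l(K_l-1)=J-1$.
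\item[(c)] $\G(\A)$ is a cylinder model.
\end{enumerate}
In this case, the MLE is given by (\ref{eq:cylmle}).
\end{theorem}

The essential implication is from (a) to (b), and it rests on six lemmas. The first three hold for all non-negative integer matrices and all offsets. The first one is a case of the Horn uniformization \citep{Kapranov,Huh,DMS}, and its short proof is included to fix the form in which it is needed.

\begin{lemma}\label{lem:horn}
Suppose that $\G(\A,\xi)$ has a closed-form MLE. There are a unique finite set $\cH$ of non-zero, pairwise non-proportional linear forms, with integer values on the columns, and constants $\kappa_i>0$ such that
\begin{equation}\label{eq:horn}
\hat p_i(u)=\kappa_i\prod_{b\in\cH}|b(u)|^{\,b(a_i)},\qquad u\in C^\circ .
\end{equation}
The forms add up to zero, and none of them vanishes at a point of $C^\circ$.
\end{lemma}

\begin{proof}
Let $P$ run over the irreducible complex polynomials that occur in the factorizations of the $\hat p_i$. The generalized odds ratios of $\hat p$ are constant, so the exponent of $P$ in $\hat p_i$ equals $b_P(a_i)$ for a non-zero real linear form $b_P$. Differentiating $\sum_i\hat p_i=1$ and using (\ref{eq:mle}) gives
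\[
0=\sum_i\hat p_i\sum_P b_P(a_i)\frac{dP}{P}=\gamma\sum_P b_P(u)\frac{dP}{P}.
\]
Hence $P$ divides $b_P$, and so is proportional to it. This proves (\ref{eq:horn}), and uniqueness follows from unique factorization. The forms add up to zero because $\hat p$ is homogeneous of degree $0$. If one of them vanished in $C^\circ$, it would vanish at a point of $C^\circ$ where the others do not, and some $\hat p_i$ would be zero or infinite there.
\end{proof}

The members of $\cH$ will be called the \emph{Horn forms} of the model. A Horn form is \emph{positive} or \emph{negative} according to its sign on $C^\circ$. For a face $F$, let $h_F$ be the sum of the Horn forms that vanish on $F$. For models with the overall effect, the fact that closed forms pass to faces is due to \citet{CS}.

\begin{lemma}\label{lem:face}
Suppose that $\G(\A,\xi)$ has a closed-form MLE and $J\ge2$. Let $F$ be a face other than $0$ and $C$.
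\begin{enumerate}
\item[(i)] The facial submodel of $F$ has a closed-form MLE, which is the restriction of (\ref{eq:horn}) to $i\in\I_F$ and to the relative interior of $F$. Its Horn forms are obtained by restricting those in $\cH$ to the span of $F$, adding up proportional restrictions, and discarding zeros.
\item[(ii)] For every face $G\supsetneq F$, the minimum of $h_F$ over the columns in $G\setminus F$ is $1$.
\item[(iii)] Exactly one Horn form vanishes on each facet. It is positive, and its least non-zero value on the columns is $1$. There are no other positive Horn forms.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $u_0$ in the relative interior of $F$ and $u_1\in C^\circ$, and let $u_t=u_0+tu_1$, $t\downarrow0$. By (\ref{eq:horn}), $\hat p_i(u_t)$ is of exact order $t^{h_F(a_i)}$. Summing the coordinates in (\ref{eq:mle}) shows that $\gamma$ stays between two positive constants. Let $g$ be a form that vanishes on $F$ and is positive on $C\setminus F$. Then $\sum_i\hat p_i(u_t)g(a_i)=\gamma t\,g(u_1)$, which proves (ii) for $G=C$.

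It follows that $\hat p(u_t)$ tends to a distribution whose support is $\I_F$. The limit has the odds ratios of the facial submodel and satisfies (\ref{eq:mle}) at $u_0$. This proves (i). By (i), the form $h_F$ of the facial submodel of $G$ is the restriction of $h_F$, so (ii) holds for all $G$.

If $F$ is a facet, at most one Horn form vanishes on it. By (ii), there is one, and it has the stated properties. Conversely, let $b$ be a positive Horn form and put $F=C\cap Ker(b)$. As rational functions, the $\hat p_i$ have no pole along $Ker(b)$, and they vanish on it for $i\notin\I_F$. Since their sum is $1$, we have $F\ne0$. By (\ref{eq:mle}), the vector $v(u)=\sum_{i\in\I_F}\hat p_i(u)a_i$ is parallel to $u$ on $Ker(b)$. This vector involves only Horn forms that do not vanish on $F$. So it is continuous and non-zero near a relative interior point $u_0$ of $F$. Hence all $u\in Ker(b)$ near $u_0$ lie in the span of $F$, and $F$ is a facet.
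\end{proof}

In view of (iii), the positive Horn forms will also be called \emph{facet forms}. The obstacle to an induction over faces is the cancellation in (i), through which a Horn form can become invisible on a facet. The next lemma shows that the ratio of its values at two columns cannot be hidden on two facets at once.

\begin{lemma}\label{lem:cancel}
Suppose that $\G(\A,\xi)$ has a closed-form MLE. Let the columns $a,\tilde a$ both lie in two different facets $F_1,F_2$, and let $t>0$. If $b(\tilde a)=t\,b(a)\ne0$ for some Horn form $b$ of the model, then the same holds for some Horn form of the facial submodel of $F_1$ or of $F_2$.
\end{lemma}

\begin{proof}
Assume the contrary, and let $\cH_t=\{b\in\cH: b(\tilde a)=t\,b(a)\ne0\}$. Let $\ell_1$ be the facet form of $F_1$. Divide $\cH_t$ into classes of forms with proportional restrictions to $F_1$. Any Horn form whose restriction is a non-zero multiple of one of these restrictions also belongs to $\cH_t$. By Lemma \ref{lem:face}(i) and the assumption, the restrictions in each class add up to zero. So each class has a positive member $\ell$ and at least one other member.

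Every other member equals $\alpha\ell+\alpha_1\ell_1$, where $\alpha,\alpha_1\ne0$ because Horn forms are not proportional. Evaluating it on the facets of $\ell_1$ and $\ell$ shows that $\alpha$ and $\alpha_1$ both have the sign of that member. It cannot be positive, since it would then vanish only on the intersection of two facets, contrary to Lemma \ref{lem:face}(iii). Thus $\alpha_1<0$ for all members other than $\ell$, and the sum of the class is a strictly negative multiple of $\ell_1$.

Consequently, the sum of all forms in $\cH_t$ is a strictly negative multiple of $\ell_1$. By symmetry, it is also a multiple of the facet form of $F_2$, which is impossible.
\end{proof}

Two small models have to be set aside. A model on four cells with $J=3$ is called \emph{exceptional} if, for some numbering of the cells, its odds ratio constraint is
\begin{equation}\label{eq:exc}
p_4^2=4\,p_1p_2p_3\qquad\mbox{or}\qquad p_1^2p_2=4\,p_3p_4 .
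\end{equation}
If $\xi=0$, no facial submodel is exceptional, because all odds ratios equal $1$.

\begin{lemma}\label{lem:ind}
Let $\A$ be a 0-1 matrix with distinct columns. Suppose that $\G(\A,\xi)$ has a closed-form MLE and no exceptional facial submodel. Then all columns are extreme, and
\begin{quote}
$(*)$\quad each Horn form $b$ takes only one non-zero value $\nu_b$ on the extreme columns, and $\nu_b=1$ if $b$ is positive.
\end{quote}
\end{lemma}

\begin{proof}
The proof is by induction on $J$, the case $J=1$ being trivial. By Lemma \ref{lem:face}(i) and the induction hypothesis, all columns on the boundary of $C$ are extreme. A column in $C^\circ$ has all its entries positive. So there is at most one such column, namely $a_*=(1,\dots,1)'$.

For $J\le3$, property $(*)$ is verified in the Appendix. Let $J\ge4$. Two extreme columns $a,\tilde a$ that span a two-dimensional face lie in at least two common facets. By Lemma \ref{lem:cancel} and the induction hypothesis, $b(a)=b(\tilde a)$ whenever both values are non-zero. Moreover, the extreme columns with $b\ne0$ are connected through such pairs. Indeed, in a polytope that is a cross-section of $C$, every vertex is joined by an edge path with increasing $|b|$ to the face on which $|b|$ is largest, and the graph of that face is connected. So $\nu_b$ is well defined.

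Suppose that $\nu_\ell\ge2$ for a facet form $\ell$. By Lemma \ref{lem:face}(iii), the column $a_*$ is present and $\ell(a_*)=1$. Let $\tilde\ell$ be a facet form whose facet meets that of $\ell$ in a ridge $R$. The form $h_R$ is a linear combination of $\ell$ and $\tilde\ell$, and Lemma \ref{lem:face}(ii), applied to the two facets, gives
\[
h_R=\ell/\nu_\ell+\tilde\ell/\nu_{\tilde\ell}.
\]
Since $h_R(a_*)$ is an integer, $\nu_{\tilde\ell}\ge2$. Then $\tilde\ell(a_*)=1$, and therefore $\nu_\ell=\nu_{\tilde\ell}=2$. Passing from facet to facet, one finds $\nu=2$ for all facet forms. Hence, for every ridge $R$, the negative forms vanishing on $R$ add up to $-(\ell+\tilde\ell)/2$. No negative form vanishes on two ridges, since it would then vanish on a facet. Now take a face $F$ of dimension $J-3\ge1$. Each facet containing $F$ has exactly two ridges containing $F$. So, in $h_F$, the negative forms of these ridges cancel all facet forms, and $h_F\le0$ on $C$. This contradicts Lemma \ref{lem:face}(ii), and $(*)$ is proved.

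It remains to exclude $a_*$, for any $J\ge2$. Choose faces $F_1\subset\dots\subset F_J=C$ with $\dim F_j=j$, and let $a$ be the column in $F_1$. The sum of $\nu_b$ over the forms not vanishing on $F_1$ is $\sum_b b(a)=0$. The sum over the forms that vanish on $F_j$ but not on $F_{j+1}$ is the value of $h_{F_j}$ at an extreme column of $F_{j+1}\setminus F_j$, which is at least $1$. Therefore, $\sum_b\nu_b>0$.

Suppose that $a_*$ is present. For positive $b$, we have $b(a_*)\ge1=\nu_b$. For negative $b$, we also have $b(a_*)\ge\nu_b$. Indeed, the estimate for the cell of $a_*$ is $1$ minus the sum of the other estimates, so its pole along $Ker(b)$ has order at most $|\nu_b|$. Thus $0=\sum_b b(a_*)\ge\sum_b\nu_b>0$, a contradiction.
\end{proof}

The MLE is now known to be a ratio of products of subset sums, and the subsets have to be grouped into variables. Call a finite list $\cL$ of non-zero linear forms \emph{balanced} if its sum is zero. Let $r(\cL)$ be the dimension of its span, and put
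\[
\beta_\cL(u)=\sum_{b\in\cL}b\,\log|b(u)|,\qquad M_\cL(u)=\sum_{b\in\cL}\frac{b\,b'}{b(u)} .
\]
The map $\beta_\cL$ is constant on rays, and its Jacobian matrix is $M_\cL$. The range of $M_\cL(u)$ lies in the space
\[
V_\cL(u)=\{v\in span(\cL): v(u)=0\},
\]
of dimension $r(\cL)-1$. The rank of $M_\cL$ will mean its rank at a generic $u$.

The next lemma is a version of the description of dual defective toric varieties by \citet{FI}, and its last step is a case of a theorem of \citet{Lovasz} on generic hyperplane sections. A direct proof is given in the Appendix.

\begin{lemma}\label{lem:split}
Every balanced list $\cL$ can be partitioned into balanced lists $\cL_1,\dots,\cL_q$ such that $\sum_j(r(\cL_j)-1)$ equals the rank of $M_\cL$.
\end{lemma}

A non-zero linear form will be called an \emph{indicator} if it takes only the values $0$ and $1$ on the columns.

\begin{lemma}\label{lem:group}
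Suppose that $\G(\A,\xi)$ has a closed-form MLE and $J\ge2$; repeated columns are allowed. Assume that the facet forms $\ell_1,\dots,\ell_K$ are indicators and that the negative Horn forms are integer multiples of indicators. Let $m_1,\dots,m_n$ be the latter indicators, each repeated according to its multiplicity. Then the facet forms can be partitioned into $n$ groups with sums $m_1,\dots,m_n$, and $K-n=J-1$.
\end{lemma}

\begin{proof}
Let $\cL=(\ell_1,\dots,\ell_K,-m_1,\dots,-m_n)$. After a change of constants, (\ref{eq:horn}) reads $\hat p_i(u)=\kappa_i\exp\{a_i'\beta_\cL(u)\}$. Since $\hat p$ separates rays, $M_\cL$ has rank $J-1$.

An indicator $m$ is non-negative on $C$, so it is a non-negative combination of facet forms. If $\ell_k$ occurs with a positive coefficient, then $m-\ell_k$ is again an indicator or zero. Repeating this and renumbering, we obtain
\[
m_1=\ell_1+\dots+\ell_s .
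\]
The forms on the right have disjoint supports, and thus are linearly independent. If $n=1$, then $s=K$ because $\cL$ is balanced, and $K=J$ because the facet forms span all linear forms. Let $n\ge2$, and proceed by induction on $n$.

Put $\cL_0=(\ell_1,\dots,\ell_s,-m_1)$, let $\cL^*$ be the rest of $\cL$, and let $p_i^*=\kappa_i\exp\{a_i'\beta_{\cL^*}(u)\}$. Then $\hat p_i=p_i^*$ if $m_1(a_i)=0$, and $\hat p_i=p_i^*\,\ell_k(u)/m_1(u)$ if $\ell_k(a_i)=1$, $k\le s$. Applying $\ell_k$ and $m_1$ to (\ref{eq:mle}) gives
\[
\sum_{i:\,\ell_k(a_i)=1}p_i^*=\gamma\,m_1(u)=1-\sum_{i:\,m_1(a_i)=0}p_i^* .
\]
So $\beta_{\cL^*}$ maps $C^\circ$ into the set defined by the $s$ equations
\[
g_k(\beta):=\sum_{i:\,\ell_k(a_i)=m_1(a_i)}\kappa_i e^{\beta(a_i)}=1,\qquad k=1,\dots,s .
\]
For $j\le s$, the derivative of $g_k$ in the direction $\ell_j$ is positive if $j=k$ and zero otherwise. Hence this set is a manifold of dimension $J-s$, and $M_{\cL^*}$ has rank at most $J-s$.

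Partition $\cL^*$ into $\cL_1,\dots,\cL_q$ by Lemma \ref{lem:split}, and write $\beta_j$, $M_j$, $V_j$, $r_j$ for the quantities attached to $\cL_j$, $0\le j\le q$. Since $M_\cL=\sum_jM_j$,
\[
J-1\le\sum_{j=0}^q rank(M_j)\le\sum_{j=0}^q(r_j-1)\le(s-1)+(J-s).
\]
So equality holds throughout. In particular, $M_j$ has rank $r_j-1$, and the sum of the spaces $V_j(u)$ is direct for generic $u$.

Let $\pi_j:\R^J\to\R^{r_j}$ be the linear map whose components are indicators forming a basis of $span(\cL_j)$. The function $\beta_j$ depends only on the ray through $\pi_j(u)$. Directness of the sum means that the map which sends $u$ to these $q+1$ rays is a submersion at a generic point. Thus the rays can be varied independently, and the identity
\begin{equation}\label{eq:sep}
\sum_i\kappa_i\exp\Big\{\sum_{j=0}^q a_i'\beta_j(u_j)\Big\}=1
\end{equation}
holds on an open set of tuples $(u_0,\dots,u_q)$. By analyticity, it holds for all $u_0,\dots,u_q\in C^\circ$.

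Fix $j$, freeze the other arguments in (\ref{eq:sep}), and write $u$ for $u_j$. The terms with $\pi_j(a_i)=0$ are constants with a sum less than $1$. Moving them to the right and rescaling, one sees that
\[
\tilde p_i(u)=\tilde\kappa_i\exp\{a_i'\beta_j(u)\},\qquad \pi_j(a_i)\ne0,
\]
is a probability distribution for suitable constants $\tilde\kappa_i>0$. It belongs to the model with columns $\pi_j(a_i)$ and offsets $\log\tilde\kappa_i$. Differentiating $\sum_i\tilde p_i=1$ gives $M_j(u)\sum_i\tilde p_ia_i=0$. As $M_j$ has rank $r_j-1$, the vector $\sum_i\tilde p_i\,\pi_j(a_i)$ is a multiple of $\pi_j(u)$ for generic $u$, and then for all $u\in C^\circ$ by continuity. The multiple is positive, so $\tilde p$ is the MLE of this model by (\ref{eq:mle}).

By the uniqueness in Lemma \ref{lem:horn}, the new model satisfies the assumptions of the present lemma, with the list $\cL_j$. Every $\cL_j$ contains a positive and a negative form, and these are not proportional. So $r_j\ge2$, and $\cL_j$ has fewer than $n$ negative members. The induction hypothesis provides the groups within each $\cL_j$, and summing over $j$ gives $K-n=\sum_j(r_j-1)=J-1$.
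\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Assume (a). Lemmas \ref{lem:ind} and \ref{lem:group} apply. Label the facet forms as $\ell_{lk}$, so that $m_l=\sum_{k=1}^{K_l}\ell_{lk}$. Here $K_l\ge2$, because $m_l$ is not a facet form, and $\sum_l(K_l-1)=J-1$. Then
\[
\hat p_i(u)=\kappa_i\prod_{l,k}\theta_{lk}(u)^{\ell_{lk}(a_i)},\qquad \theta_{lk}(u)=\frac{\ell_{lk}(u)}{m_l(u)} .
\]
Each column is extreme and is the only column on its ray. By Lemma \ref{lem:face}(i), the right side equals $1$ at $u=a_i$, so $\kappa_i=1$.

The map $u\mapsto\theta(u)$ takes values in a product of simplices of total dimension $J-1$. It has generic rank $J-1$, because $\hat p$ factors through it. So its image contains an open set, and the polynomial identity
\begin{equation}\label{eq:one}
\sum_i\prod_{l,k}\theta_{lk}^{\ell_{lk}(a_i)}=1
\end{equation}
holds on the whole closed product of simplices. Let $Z_i$ be the cylinder set that fixes $X_l=k$ whenever $\ell_{lk}(a_i)=1$. It is well defined, because $m_l(a_i)\le1$. At the vertices of the product of simplices, (\ref{eq:one}) says that each point of the sample space lies in exactly one $Z_i$. The facet forms span all linear forms, so $\B$ and $\A$ have the same row space. This proves (b).

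Assume (b). Since (\ref{eq:cyl}) reads $\log p=\B'\log\theta$, the cylinder model is contained in $\G(\A)$. By (\ref{eq:ident}), its parameterization is injective. The parameter space has dimension $J-1$, so the cylinder model is open in $\G(\A)$ by invariance of domain. It is also closed, because it consists of the positive distributions left fixed by the continuous map (\ref{eq:cylmle}). As $\G(\A)$ is connected, (c) follows. Finally, (c) implies (a) by (\ref{eq:cylmle}).
\end{proof}

The proof identifies the sets $S_{lk}$, so that only their grouping has to be found when condition (b) is checked.

\begin{corollary}\label{cor:facets}
Under the conditions of Theorem \ref{th:main}(a), all columns of $\A$ are extreme, and the cylinder partition can be chosen so that the sets $S_{lk}$ are exactly the sets $\I\setminus\I_F$, one for each facet $F$. In particular, $C$ has at most $2(J-1)$ facets.
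\end{corollary}

\noindent The bound follows from $K_l\le2(K_l-1)$. The next corollary shows that the phenomenon in Example \ref{ex:five} is confined to models without the overall effect.

\begin{corollary}\label{cor:tree}
If a model as in Theorem \ref{th:main} has the overall effect and a closed-form MLE, it is a staged tree model in which no stage is repeated along a path.
\end{corollary}

\begin{proof}
Let $h$ be the form equal to $1$ on all columns. Then $\A\hat p=u/h(u)$ has a pole along $Ker(h)$, so $h=m_l$ for some $l$. Thus every cell fixes $X_l$, and $X_l$ is read first. For each $k$, the set $S_{lk}$ is the set of cells of a face. On this face, the factor $\ell_{lk}/m_l$ of the MLE equals $1$. If the face has more than one cell, the same argument and Lemma \ref{lem:face}(i) give another variable that is fixed by all its cells. Continuing in this way produces a tree whose stages are the variables.
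\end{proof}

In the proof of Theorem \ref{th:main}, the assumption $\xi=0$ served only to rule out the exceptional models. So the result extends to affine models, in which the odds ratios may take other values.

\begin{theorem}\label{th:affine}
Let $\A$ be as in Theorem \ref{th:main}, and suppose that $\G(\A,\xi)$ has no exceptional facial submodel. Then $\G(\A,\xi)$ has a closed-form MLE if and only if it equals $\G(\A)$ and is a cylinder model. The assumption holds for every $\xi$ if the model has the overall effect, or if $\G(\A)$ has a closed-form MLE.
\end{theorem}

\begin{proof}
If the MLE has a closed form, the first part of the proof of Theorem \ref{th:main} gives (b) and $\log\hat p=\B'\log\theta$. So $\xi$ lies in the row space of $\A$, and the first claim follows. The constraints (\ref{eq:exc}) are non-homogeneous, so they cannot occur with the overall effect. Finally, the first constraint in (\ref{eq:exc}) means that the column $a_4$ is not extreme. The second means that $2a_1+a_2=a_3+a_4$, so a form vanishing on the facet spanned by $a_2,a_3$ takes two different non-zero values. If $\G(\A)$ has a closed-form MLE, both are excluded by Lemma \ref{lem:ind}, applied to its facial submodels.
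\end{proof}

Under Poisson sampling, the absence of the overall effect rules out a closed form altogether. This holds for all general log-linear models, and it reduces the question for intensities to the one for probabilities.

\begin{theorem}\label{th:pois}
For any non-negative integer matrix $\A$ and any $\xi$, the model for intensities $\log\lambda=\A'\beta+\xi$ has a closed-form MLE if and only if it has the overall effect and $\G(\A,\xi)$ has a closed-form MLE.
\end{theorem}

\begin{proof}
The MLE satisfies $\A\hat\lambda(u)=u$, where $u=\A y$. Suppose that it is rational. The odds ratios are constant, so the degree of $\hat\lambda_i$ equals $h(a_i)$ for a linear form $h$. For generic $u\in C^\circ$, one has $\hat\lambda_i(tu)\sim k_it^{h(a_i)}$ as $t\to\infty$, with $k_i>0$. It follows that $h(a_i)\le1$ for all $i$, and that $u=\sum_{i:\,h(a_i)=1}k_ia_i$. So the columns with $h=1$ generate $C$. Hence $h$ is positive on all columns, and being an integer there, it equals $1$. This is the overall effect. In its presence, $\hat\lambda=N\hat p$ with $N=\sum_iy_i$, which completes the proof.
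\end{proof}

\begin{example}
Consider the relational model given by the single constraint
\[
p_1\cdots p_r=p_{r+1}\cdots p_{r+s},\qquad r\ge s\ge2 .
\]
Here $J=r+s-1$, and the sets $\I\setminus\I_F$ are the $rs$ pairs consisting of one cell from each side. By Corollary \ref{cor:facets}, a closed form requires $rs\le2(r+s-2)$, that is, $s=2$. There must then be $r$ binary variables. Each of the first $r$ cells fixes two of them, and the last two cells fix all of them. Counting the points of the sample space gives $r/4+2/2^r=1$, so $r=2$ or $r=3$. Thus the only models of this kind with a closed-form MLE are independence in a $2\times2$ table and the model of Example \ref{ex:five}. \qed
\end{example}

\begin{example}
The model of Example \ref{ex:five} is symmetric in the cells $4$ and $5$, so $y_4=y_5$ implies $\hat p_4=\hat p_5$. Imposing $p_4=p_5$ and pooling the two cells gives the first model in (\ref{eq:exc}). Its MLE is obtained by splitting the pooled count into equal halves, and hence has a closed form. The second model in (\ref{eq:exc}) arises in the same way from the cells $1$ and $2$. So the assumption in Theorem \ref{th:affine} cannot be dropped.

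Before pooling, these are relational models with a repeated column. They are not cylinder models, because different cylinder sets cannot have identically equal probabilities. So Theorem \ref{th:main} does need distinct columns. In general, pooling equal columns turns the logarithms of their multiplicities into offsets, after which Theorem \ref{th:affine} can be used. \qed
\end{example}

\begin{example}
For a study of repeated vaccination, \citet{KK} use the matrix
\[
\A=\begin{pmatrix}3&2&1&0\\0&1&1&1\end{pmatrix}.
\]
For a power analysis, they also consider the affine models in which an odds ratio is moved away from $1$, and leave open whether these have a closed-form MLE. Although $\A$ is not a 0-1 matrix, Lemma \ref{lem:face} decides the question. The facet forms are $u_1$ and $u_2$. The negative forms have strictly negative integer coefficients and add up to $-(u_1+u_2)$, so there is only one. With $t=u_1/(u_1+u_2)$, a closed form requires
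\[
\kappa_1t^3+(1-t)(\kappa_2t^2+\kappa_3t+\kappa_4)=1,\qquad 0<t<1,
\]
which forces all $\kappa_i$ to equal $1$. So the closed form is lost as soon as any odds ratio is changed. \qed
\end{example}

\section{Conclusion}

The paper determines the relational models with distinct columns whose MLE is a rational function of the data. They are the cylinder models whose dimension is one less than the rank of the design matrix, and their estimates are products of relative frequencies. The overall effect does not enter this criterion, but it does affect the outcome. With it, the independent variables can always be read sequentially. Without it, there are closed forms for probabilities that have no sequential interpretation, and there are no closed forms for intensities.

Two cases are not settled here. The first consists of the 0-1 designs with offsets or repeated columns that contain one of the two exceptional models as a facial submodel. The second consists of the designs with entries larger than $1$. For these, Lemmas \ref{lem:horn}--\ref{lem:cancel} and Theorem \ref{th:pois} remain valid, but Lemma \ref{lem:ind} does not.

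\section*{Appendix}

\noindent\textbf{Proof of $(*)$ in Lemma \ref{lem:ind} for $J\le3$}

\medskip

Recall that all columns are extreme, except possibly for one interior column $a_*$. Suppose first that the extreme columns are a basis of the lattice generated by all columns. By Lemma \ref{lem:face}(iii), the facet forms are the dual basis. The negative forms then add up to $-1$ at each extreme column, so they take only the values $0$ and $-1$ there, and $(*)$ holds. This covers $J=2$.

Let $J=3$. In a cross-section of the positive orthant, the seven non-zero 0-1 vectors are the vertices, the edge midpoints, and the centre of a triangle. No five of these points are the vertices of a convex polygon. Only two of the triangles they form contain the centre in their interior, namely $\{100,010,001\}$ and $\{110,101,011\}$. The first of these, and all triangles without $a_*$, are covered by the previous paragraph. Up to a permutation of coordinates, the remaining sets of extreme columns, in cyclic order, are
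\[
\begin{array}{ll}
(1) & 100,\ 010,\ 011,\ 101\quad\mbox{or}\quad 100,\ 110,\ 111,\ 101;\\
(2) & 110,\ 101,\ 011,\quad\mbox{with $a_*$ present};\\
(3) & 100,\ 110,\ 011,\ 101.
\end{array}
\]
For an extreme column $a$, write $h_a$ for the form $h_F$ of its ray. By Lemma \ref{lem:face}(ii), it is the form that vanishes at $a$ and equals $1$ at both neighbours of $a$. A negative Horn form cannot vanish at two neighbouring columns. By Lemma \ref{lem:face}(i), the constant in (\ref{eq:horn}) for an extreme column $a_i$ is determined by $\hat p_i(a_i)=1$.

In case (1), the two pairs of opposite columns have equal sums, and any three of the four columns are a basis of $\mathbb{Z}^3$. So each facet form equals $1$ at the two extreme columns outside its facet. Then $h_a$ is the sum of the two facet forms vanishing at $a$, and no negative form vanishes at any extreme column. The negative forms add up to $-2$ at each of the four columns. Therefore, each of them is constant on these columns, and $(*)$ holds.

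In case (2), the facet forms are $\ell_1=u_2+u_3-u_1$ and its two analogues $\ell_2,\ell_3$. Since $h_{011}=u_1$, the negative forms vanishing at $011$ add up to $u_1-\ell_2-\ell_3=-u_1$. Each of them is at most $-1$ at $110$, so there is only one, namely $-u_1$. Likewise, $-u_2$ and $-u_3$ are Horn forms. These six forms add up to zero, so there are no others. Thus $\hat p_{011}=\ell_1^2/(4u_2u_3)$, and similarly for $101$ and $110$. At $u=(1,1,1)'$ these three estimates equal $1/4$, and hence so does the fourth. Therefore, $p_{111}^2=4p_{011}p_{101}p_{110}$ in the model, which is exceptional, contrary to the assumption.

In case (3), the facet forms are $u_2$, $u_3$, $\ell_+=u_1+u_2-u_3$ and $\ell_-=u_1-u_2+u_3$. As in case (2), $h_{011}=u_1$ shows that $-u_1$ is a Horn form. Since $h_{100}=u_2+u_3$, no negative form vanishes at $100$. The remaining negative forms add up to $-m$, where $m=u_1+u_2+u_3$. As $m(100)=1$, they consist of the single form $-m$. If $a_*$ were present, its estimate would be the only one with a pole of order $3$ along $Ker(m)$, and the estimates could not add up to $1$. So there are four cells, and
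\[
\hat p_{100}=\frac{\ell_+\ell_-}{u_1m},\quad
\hat p_{011}=\frac{4u_2u_3}{m^2},\quad
\hat p_{110}=\frac{u_2\ell_+^2}{u_1m^2},\quad
\hat p_{101}=\frac{u_3\ell_-^2}{u_1m^2}.
\]
Therefore, $p_{100}^2p_{011}=4p_{110}p_{101}$, and the model is again exceptional. \qed

\bigskip

\noindent\textbf{Proof of Lemma \ref{lem:split}}

\medskip

Let $\Omega$ be the open dense set on which no form of $\cL$ vanishes and $M_\cL$ has its largest rank. For $u\in\Omega$, let $W(u)$ be the kernel of $M_\cL(u)$. By the constant rank theorem, the fibres and the image of $\beta_\cL$ are locally manifolds, and $W(u)$ is the tangent space of the fibre. Since $M_\cL$ is symmetric, $W(u)$ is also the normal space of the image at $\beta_\cL(u)$. So it is constant along the fibre, and the fibre is locally equal to $u+W(u)$.

Take $w\in W(u)$ and put $\rho_b=b(w)/b(u)$. Differentiating the constant function $\beta_\cL(u+tw)$ gives
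\[
\sum_{b\in\cL}\frac{\rho_b}{1+t\rho_b}\,b=0
\]
for all small $t$. Hence the forms with a given non-zero value of $\rho_b$ add up to zero. As $\cL$ is balanced, so do those with $\rho_b=0$.

For a partition $\Pi$ of $\cL$ into balanced lists, let $W_\Pi(u)$ be the space of those $w$ for which $b(w)/b(u)$ is constant on each list. Always $W_\Pi(u)\subseteq W(u)$. By the previous paragraph, applied to a generic $w\in W(u)$, each $u\in\Omega$ has a partition for which equality holds. There are finitely many partitions, and $\dim W_\Pi(u)$ is constant outside a proper algebraic set. So some $\Pi$ satisfies $W_\Pi(u)=W(u)$ for generic $u$. Among such partitions, choose $\Pi=\{\cL_1,\dots,\cL_q\}$ with $q$ as small as possible.

The space $W_\Pi(u)$ is the orthogonal complement of $\sum_jV_{\cL_j}(u)$. It is therefore enough to show that this sum is direct for generic $u$. Otherwise, let $T$ be a minimal set of indices for which it is generically not direct. Near a generic point, there are smooth non-zero $v_j=v_j(u)\in V_{\cL_j}(u)$, $j\in T$, with $\sum_{j\in T}v_j=0$. Let $\partial$ denote the derivative in an arbitrary direction $z$. From $v_j'u=0$, one has $(\partial v_j)'u=-v_j'z$. Take $w\in W_\Pi(u)$, with the ratio $t_j$ on $\cL_j$. Since $\partial v_j$ lies in the span of $\cL_j$,
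\[
0=\sum_{j\in T}(\partial v_j)'w=\sum_{j\in T}t_j\,(\partial v_j)'u=-\sum_{j\in T}t_j\,v_j'z .
\]
Thus $\sum_{j\in T}t_jv_j=0$. By the minimality of $T$, all $t_j$, $j\in T$, are equal. So the lists indexed by $T$ can be merged without changing $W_\Pi(u)$, contrary to the choice of $q$. \qed

\end{document}
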